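# Method and Memory Limits for Automatic Gain Control of Saturating Compressive Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A $K$-sparse signal in the unit ball of $\mathbb R^N$ is measured without noise by a Gaussian matrix with $M\le 2^K$ rows. Each measurement passes once through an amplifier and a fixed saturating quantizer with a constant number $B\ge2$ of bits. A digital controller sets the gain from the earlier outputs. We prove two results, each with high probability over the matrix.

First, a polynomial-time controller recovers every such signal to error $\epsilon$ from $O(K\log(eN/K\epsilon))$ measurements, which is the optimal order. It carries $K\log_2(1/\epsilon)+O(K\log(eN/K))$ bits from one sample to the next.

Second, for fixed $\gamma>0$ and large $K$, every controller achieving error $\epsilon$ must carry $(1-\gamma)K\log_2(1/\epsilon)-O(K\lambda\log\lambda)$ bits, where $\lambda=\log_2(4M/K)$. This holds even if the controller knows the whole matrix and computes for free, and the decoder receives every output.

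When both remainder terms are of lower order, the least possible memory is therefore $(1+o(1))K\log_2(1/\epsilon)$, the size of a full-precision copy of the signal.

## 1 Background

### 1.1 Field

This paper concerns analog-to-digital conversion of compressive measurements with a finite-range quantizer. It asks how much accuracy automatic gain control (AGC) can add, and what the controller must remember to add it.

### 1.2 Brief Description of the Related Art

#### 1.2.1 Saturation and Gain Control

R. Baraniuk, J. Laska, P. Boufounos, and M. Davenport, U.S. Patent 8,456,345, 2013, propose amplifying compressive measurements until some of them saturate, possibly under the direction of an AGC. The same authors describe a controller driven by the saturation rate in "Democracy in action: Quantization, saturation, and compressive sensing," *Appl. Comput. Harmon. Anal.*, 2011. Their experiments show that a well-chosen gain helps. They do not determine what the best control of the gain can achieve.

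If the thresholds are fixed in advance, the worst-case error at constant bit depth is at least of order $K/M$. See V. Goyal, M. Vetterli, and N. Thao, "Quantized overcomplete expansions in $\mathbb R^N$," *IEEE Trans. Inform. Theory*, 1998, and L. Jacques, J. Laska, P. Boufounos, and R. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inform. Theory*, 2013.

#### 1.2.2 Exponentially Accurate Quantization

The closest earlier work is R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inform. Theory*, 2017. They compute thresholds from a running estimate of the signal and reach error $\epsilon$ with $O(K\log(N/K)\log(1/\epsilon))$ measurements. They ask whether such rates are possible with little memory and without that intermediate calculation.

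We replace their product of logarithms by a sum. We also answer their question negatively for converters that, like theirs, adapt only to past quantized outputs.

P. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inform. Theory*, 2012, obtains the sum of logarithms with a periodic, non-monotone quantizer, but gives no polynomial-time decoder. Noise shaping reaches exponential accuracy by keeping an *analog* state, and so lies outside our model. See E. Chou and C. S. Güntürk, "Distributed noise-shaping quantization: I," *Constr. Approx.*, 2016, and R. Saab, R. Wang, and Ö. Yılmaz, "From compressed sensing to compressed bit-streams," arXiv:1604.00700.

#### 1.2.3 Memory Lower Bounds

Memory limits for regression appear in J. Steinhardt and J. Duchi, "Minimax rates for memory-bounded sparse linear regression," *COLT*, 2015, and V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," *STOC*, 2019. There each row is fresh randomness, and the answer must be read from the limited memory. Here the matrix is known when the controller is designed, and the decoder has an unlimited record of the outputs.

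Our argument borrows the principle that data used before it is recomputed must have been stored. See C. Dwork, M. Naor, and H. Wee, "Pebbling and proofs of work," *CRYPTO*, 2005. We apply it to the successive scales of a real vector. The scales are exposed through decreasing Gaussian noise, as in R. Eldan's stochastic localization (*Geom. Funct. Anal.*, 2013).

#### 1.2.4 The Converter Model

Norms are Euclidean, $\log$ is the natural logarithm, and $\lg=\log_2$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

**Definition 1.** Let $\Phi$ have rows $a_1,\dots,a_M\in\mathbb R^N$. A *$B$-bit converter with $S$ bits of memory* has at most $2^S$ states and a fixed initial state $s_1$. At step $i$ it does the following.

1. It divides the line into at most $2^B$ intervals, as a function of $(i,s_i)$. Their endpoints are the *thresholds*.
2. It emits the label $q_i$ of the interval containing $\langle a_i,x\rangle$.
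3. It moves to the state $s_{i+1}=f_i(s_i,q_i)$.

The decoder is any function of $(q_1,\dots,q_M)$. All of these rules may depend on the whole of $\Phi$. The converter is *gain-controlled* if $q_i=Q(g_i\langle a_i,x\rangle)$, where $Q$ is a fixed finite-range midrise quantizer and only the gain $g_i>0$ varies.

**Table 1.** Converter parameters.

| Symbol | Meaning |
|---|---|
| $K,N$ | sparsity and dimension |
| $M,B$ | number of measurements and bits per measurement |
| $S$ | bits carried between samples (scratch space is not counted) |
| $\epsilon$ | reconstruction error |
| $\lambda$ | $\lg(4M/K)$ |

## 2 Summary of the Results

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $B\ge2$, $1\le K\le N$ and $0<\epsilon\le1/2$, and let $\Phi$ be Gaussian with
$$CK\log\frac{eN}{K\epsilon}\le M\le 2^K .$$
With probability at least $1-2^{-K}$, over $\Phi$ and a dither sequence drawn once, a gain-controlled converter with
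$$S\le K\lg(1/\epsilon)+CK\log(eN/K)$$
recovers every $K$-sparse $x$ with $\|x\|\le1$ to within $\epsilon$. Its gains and its decoder use a number of arithmetic operations polynomial in $M$ and $N$.

For constant $B$ and $\epsilon\le 1/4$, this number of measurements has the optimal order. The decoder has at most $2^{BM}$ outputs, and the standard volume and packing bounds require at least $\max\{\epsilon^{-K},(N/K)^{cK}\}$.

The converse uses one deterministic property of the matrix.

**Definition 2.** Put $n=\lfloor(1-\gamma)K\rfloor$. The matrix $\Phi$ is *$(\gamma,v)$-nonredundant* on a set of $K$ columns if its rows, restricted to those columns, are nonzero and, once normalized, every $n$ of them span a parallelepiped of $n$-dimensional volume at least $v^n$.

Democracy says that no small group of measurements is indispensable. Nonredundancy says that the measurements within a small group are quantitatively independent. Section 4.3 verifies it for Gaussian matrices with $M\le2^K$.

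**Theorem 2.** For $0<\gamma<1/10$, $0<v\le1$ and $B\ge1$ there is a constant $C=C(\gamma,v,B)$ with the following property. Let $M\ge K\ge1/\gamma$, and let $\Phi$ be $(\gamma,v)$-nonredundant on some $K$ columns. Let $x$ be supported on those columns with law $\mathcal N(0,I_K/4K)$. If a $B$-bit converter with $S$ bits of memory recovers $x$ to within $\epsilon$ with probability at least $1/2$, then
$$S\ \ge\ (1-10\gamma)\,K\lg(1/\epsilon)-CK\lambda\log\lambda. \tag{1}$$

This $x$ lies in the unit ball with probability at least $3/4$, so (1) applies to every converter with a uniform guarantee. It also applies to randomized converters, by fixing their best random seed.

**Corollary 1.** Fix $B\ge2$ and let $K\to\infty$, with $M$ in the range of Theorem 1. Suppose that $\log(eN/K)$ and $\lambda\log\lambda$ are both $o(\log(1/\epsilon))$. With probability tending to one over a Gaussian $\Phi$, the least memory that allows error $\epsilon$ on all $K$-sparse vectors in the unit ball is
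$$(1+o(1))\,K\lg(1/\epsilon).$$
The answer is the same for gain control and for arbitrary control of the thresholds.

In particular, increasing $M$ by any fixed power of $\log(1/\epsilon)$ within this regime saves no constant fraction of the memory.

## 3 Detailed Description of the Controller

### 3.1 Comparisons via Saturation

For $B\ge2$, the thresholds of $Q$ include $0$ and the inner endpoints $\pm\theta$ of its two saturating cells. Given $\tau\ne0$, set the gain to $\theta/|\tau|$. The sign of the output, together with whether it lies in a saturating cell, tells us on which side of $\tau$ the measurement lies. For $\tau=0$ the sign suffices.

We may therefore choose any $\tau_i$ and observe $q_i=\operatorname{sign}(\langle a_i,x\rangle-\tau_i)$. Ties may be resolved either way.

### 3.2 Recovery via Backtracking and Pooling

Halving the error on a known support should cost $O(K)$ comparisons. Two difficulties stand in the way. A block of $O(K)$ rows cannot work for every support, so some rounds must fail. Such a block may also be too short to locate new support elements.

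Algorithm 1 handles the first difficulty by backtracking, as in U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, 1994. It handles the second by pooling the evidence from all visits to a given scale. Thus a cheap failure never forces an expensive search to be repeated.

Let $r_\ell=2^{-\ell}$. Let the dithers $\xi_i$ be independent and uniform on $[-1,1]$, and let $H_K$ keep the $K$ largest entries of a vector.

**Algorithm 1.** Gain control with backtracking.

1. **Initialize.** Set $\ell=0$ and $z_0=0$. Start with empty pools $P_0,P_1,\dots$. Perform steps 2–6 for $T$ rounds.
2. **Measure.** Take $m$ *test* comparisons at $\tau_i=\langle a_i,z_\ell\rangle+r_\ell$. Take $m$ *data* comparisons at $\tau_i=\langle a_i,z_\ell\rangle+6r_\ell\xi_i$.
3. **Test.** If $\ell>0$ and more than $m/4$ test outputs equal $+1$, pop $z_\ell$ from the stack $z_0,\dots,z_\ell$, decrease $\ell$, and end the round.
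4. **Pool.** Otherwise add the data indices to $P_\ell$, each with center $c_i=z_\ell$. With $\pi$ the projection onto the ball of radius $4r_\ell$ about $z_\ell$, form
$$\tilde x=\frac1{|P_\ell|}\sum_{i\in P_\ell}\big(\pi(c_i)+6r_\ell q_ia_i\big).$$
5. **Select.** Put $\nu=|P_\ell|/m$ and $k=\min\{K,\lfloor \nu K/\log(eN/K)\rfloor\}$. Let $U$ consist of $\operatorname{supp}z_\ell$ and the positions of the $k$ largest entries of $\tilde x$ outside it (all of them, if fewer remain).
6. **Push.** Set $z_{\ell+1}=H_K(\tilde x_U)$ if this vector is within $3r_\ell$ of $z_\ell$, and $z_{\ell+1}=z_\ell$ otherwise. Increase $\ell$.
7. **Output** the top of the stack.

The test is the norm estimator of K. Knudson, R. Saab, and R. Ward, "One-bit compressive sensing with norm estimation," *IEEE Trans. Inform. Theory*, 2016. Step 4 uses the classical fact that uniform dither makes a comparator linear on average. The decoder replays the algorithm from the outputs.

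## 4 Proof of Validity

### 4.1 Proof that Gain Control Attains the Optimal Rate

**Proposition 1.** There are absolute constants $C_0\in\mathbb N$ and $p_0>0$ with the following property. Let $T\ge72\log(eN/K)$, $m=C_0K$ and $M=2Tm$, and let $\Phi$ be Gaussian. With probability at least $1-e^{-KT}$, Algorithm 1 has error at most $8\cdot2^{-T/2}$ on every $K$-sparse vector in the unit ball. This remains true if any $p_0M$ of its comparisons are answered wrongly.

We first show that the search for the support is paid for only once over all scales. For a $K$-sparse $x$, let $\kappa(s)$ be the least number of largest entries whose removal leaves a vector of norm at most $s$. Put
$$k_\ell=\kappa(r_\ell/100)-\kappa(3r_\ell).$$

**Lemma 1.** We have $\sum_\ell k_\ell\le9K$. Moreover, suppose that in step 5:

- $\|x-z_\ell\|\le2r_\ell$ and $k\ge k_\ell$;
- $\|(\tilde x-x)_V\|\le r_\ell/20$ for every $V$ formed by adding at most $k$ indices to $\operatorname{supp}z_\ell$.

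Then $\|x-z_{\ell+1}\|\le r_{\ell+1}$.

*Proof.* Since $\kappa(r_\ell/100)\le\kappa(3r_{\ell+9})$, the first claim follows by telescoping.

Write $r=r_\ell$. Let $V^*$ consist of those of the $\kappa(r/100)$ largest positions of $x$ that lie outside $\operatorname{supp}z_\ell$. We claim that $|V^*|\le k_\ell$. This is clear if $\kappa(3r)=0$. Otherwise, any $k_\ell+1$ of those largest positions carry at least the energy of the ranks $\kappa(3r),\dots,\kappa(r/100)$. That energy exceeds $9r^2-10^{-4}r^2$, whereas $\|x_{V^*}\|\le2r$.

Let $U'=U\setminus\operatorname{supp}z_\ell$. By the selection rule,
$$\|x_{V^*\setminus U'}\|\le \frac r{20}+\|\tilde x_{U'\setminus V^*}\|\le\frac r{10}+\frac r{100}.$$
Adding the error $r/20$ on $U$ and the tail $r/100$ gives $\|\tilde x_U-x\|\le0.17r$. Applying $H_K$ at most doubles this distance. The result is within $3r$ of $z_\ell$, so step 6 accepts it. ∎

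*Proof of Proposition 1.* There are three steps. The constants $c,c_1,C$ are absolute and do not depend on $C_0$.

**Step 1: forced runs.** Fix a signal $x$, a feasible sequence $\omega$ of $T$ pushes and pops, and a set $F$ of at most $pM$ indices. In the *forced run*, the moves follow $\omega$ whatever the tests say, and the comparisons are those of $x$, reversed on $F$.

Every row now has a predetermined level and role. By induction, each vector that ever occupies level $\ell$ depends only on the rows and dithers in the pools of levels below $\ell$. Conditionally on those pools, the rows of $P_\ell$ are independent and have fixed centers. Conditionally on all pools, the same holds for the test rows.

Call a round *unlucky* if, before reversal, its fraction of positive test outputs differs from its conditional mean by more than $1/40$. By Hoeffding's inequality, more than $10^{-4}T$ rounds are unlucky with probability at most $4^Te^{-cM}$.

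For $i\in P_\ell$, let $\zeta_i$ be $q_ia_i$ minus its conditional mean. These vectors are subgaussian with an absolute constant. Call the $\nu$-th push from level $\ell$ *noisy* if the average of $\zeta_i$ over the current pool has norm above $1/360$ on some set $V$ of Lemma 1.

It suffices to consider the maximal sets $V$. There are at most $e^{2\nu K}$ of them, each of size at most $2K$. Taking a $1/2$-net on each, we bound the conditional probability of a noisy push by
$$2e^{2\nu K}5^{2K}e^{-c\nu m}\le e^{-c_1\nu m}.$$
Let $\nu_\ell$ be the index of the last noisy push from level $\ell$, or $0$ if there is none. The conditional mean of $e^{c_1m\nu_\ell/2}$ is at most $2$. Conditioning level by level shows that $\sum_\ell\nu_\ell>10^{-4}T$ has probability at most $2^Te^{-cM}$.

Choose $p\le10^{-7}$ so small that there are at most $e^{cM/2}$ sets $F$. Except with probability $2\cdot8^Te^{-cM/2}$, both counts are then at most $10^{-4}T$ for every pair $(\omega,F)$.

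**Step 2: progress.** Assume this event, and consider an actual run on $x$ with a set $F$ of at most $pM$ reversed comparisons. It coincides with one of the forced runs. Call a vector at level $\ell$ *good* if it is within $r_\ell$ of $x$, and *valid* if it is within $2r_\ell$.

Before reversal, a test output is positive with probability below $0.16$ at a good vector and above $0.308$ at an invalid one. Call a round *unreliable* if it is unlucky or has more than $m/40$ test indices in $F$. The number of unreliable rounds is
$$E_0\le(10^{-4}+80p)T.$$
A reliable round never pops a good vector and never pushes from an invalid one. Note that $z_0$ is good.

Consider a push from a valid $z_\ell$, and write $r=r_\ell$. Call $i\in P_\ell$ *clean* if $i\notin F$ and $c_i$ is valid. For clean $i$ we have $\pi(c_i)=c_i$. With $h=x-c_i$, averaging over the dither and integrating by parts gives
$$\mathbb E[6rq_ia_i]=\Pr(|\langle a_i,h\rangle|<6r)\,h,$$
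where the expectation is the conditional one in the forced run. The mean of the $i$-th term of $\tilde x$ is therefore within $r/60$ of $x$. For an unclean index it is within $12r$, because $\|\pi(c_i)-x\|\le6r$ and $\|\mathbb E q_ia_i\|\le1$.

If the push is not noisy and at most a $1/720$ fraction of the pool is unclean, the error on each $V$ is at most $3r/60$. Lemma 1 then gives a good vector, provided $k\ge k_\ell$.

Let $b_\ell$ be the final number of unclean indices in $P_\ell$, so that $\sum_\ell b_\ell\le m(2pT+E_0)$. If the $\nu$-th push from level $\ell$ starts from a valid vector and does not produce a good one, then
$$\nu\le\max\{\nu_\ell,\ 720b_\ell/m,\ k_\ell\log(eN/K)/K\}.$$
Call such pushes, together with the unreliable rounds, *exceptional*. Their number is at most
$$E_0+10^{-4}T+720(2pT+E_0)+9\log(eN/K)\le T/4 .$$

Now take the number of good vectors above $z_0$ on the stack, minus the number of other vectors there. This quantity changes by $\pm1$ in every round, and by $+1$ in every round that is not exceptional. It ends at $T/2$ or more, so the final stack has a good vector at some level $\ell\ge T/2$. By step 6, the top is within $6r_\ell$ of that vector. The error is at most $7\cdot2^{-T/2}$.

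**Step 3: all signals at once.** Let $\eta=\delta2^{-T}$ for a small constant $\delta$. Fix a signal $x_0$ and prescribe all $M$ outputs. Given the earlier rows and dithers, the event
$$|\langle a_i,x_0\rangle-\tau_i|\le\eta \tag{2}$$
has probability at most $C\delta$. For a data row this follows from the dither. For a test row it holds because every centered Gaussian density is at most $C/r_\ell$ on $[r_\ell/2,\infty)$.

The probability that (2) holds at $pM/3$ or more steps, for some output string, is at most $4^M(C\delta)^{pM/3}$. Choose $\delta$ to make this at most $e^{-M}$.

On each support, take a net of the unit ball with mesh $\eta\sqrt{p/12}$. The union of these nets has at most $e^{CKT}$ points. We also use the standard bound $\|\Phi w\|\le2\sqrt M\|w\|$ for all $K$-sparse $w$, which fails with probability at most $e^{-cM}$. For large $C_0$, this bound and the preceding events for all net points hold together with probability at least $1-e^{-KT}$.

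Given $x$, let $x_0$ be its net point. Then $|\langle a_i,x-x_0\rangle|>\eta$ for at most $pM/3$ rows. At any other row, a correct comparison for $x$ can differ from the comparison for $x_0$ only if (2) holds. With $p_0=p/3$, the run on $x$ is thus a run on $x_0$ with at most $pM$ reversals, and Step 2 applies. ∎

*Proof of Theorem 1.* Put $T=\lceil72\log(eN/K)\rceil$ and $\rho=2^{-T/4}$. Work in phases $j=0,1,\dots$ while $\rho^j>\epsilon$. Phase $j$ starts with a $K$-sparse vector $z$ within $\rho^j$ of $x$; initially $z=0$.

By shifting and scaling the thresholds, apply Proposition 1 on fresh rows to $(x-z)/\rho^j$, with sparsity $\min\{2K,N\}$. This estimates $x$ to within $\rho^{j+1}/3$. Apply $H_K$ and round the entries to multiples of $\epsilon/(3\sqrt K)$. The new $z$ has error at most $\max\{\rho^{j+1},\epsilon\}$.

There are $\lceil4\lg(1/\epsilon)/T\rceil$ phases, each with $O(KT)$ measurements. This gives the stated total, and any further measurements are ignored. The failure probability is at most $Me^{-72K}\le2^{-K}$.

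The state consists of $z$ and the $O(KT)$ comparisons of the current phase. Everything else is recomputed. The support of $z$ takes $O(K\log(eN/K))$ bits. Since $\|z\|\le2$, its rounded entries are integers whose absolute values sum to at most $6K/\epsilon$. Write the lowest $\lceil\lg(1/\epsilon)\rceil$ bits of each in binary and the remaining quotient in unary. With the signs, this takes $K\lg(1/\epsilon)+O(K)$ bits. ∎

### 4.2 Proof that the Memory Is Necessary

An accurate converter must place many thresholds very close to the measurements. Suppose that, after some time $t$, it does so $K$ times while making few comparisons that could teach it the intermediate digits of $x$. Those digits must then have been in its state at time $t$. We show that these charges add over disjoint ranges of digits, and then find one time at which nearly all digits are charged.

In this section constants may depend on $\gamma,v,B$. Restrict to the $K$ given columns and normalize the rows, rescaling the thresholds accordingly. Put
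$$D=\lg(1/\epsilon),\qquad R=2\lfloor\gamma^{-1}\log D\rfloor+3,\qquad L=\lfloor D-C_2R\rfloor,$$
where $C_2$ is chosen in Lemma 3. Inequality (1) is trivial for bounded $D$, so assume $D\ge2$ and $L\ge1$.

Let $\sigma_j=2^{-j}/(2\sqrt K)$, so that $x\sim\mathcal N(0,\sigma_0^2I)$. With $W$ an independent standard Brownian motion in $\mathbb R^K$, define
$$u_j=x+W(\sigma_j^2),\qquad \mathcal F_j=\sigma(u_0,\dots,u_j).$$
The Brownian bridge formula gives the following fact.

**(G)** Given $\mathcal F_\alpha$, the vector $x$ and each $u_\beta$ with $\beta>\alpha$ are Gaussian, with scalar covariance at least $(\sigma_\alpha^2/4)I$.

A *path from $(t,s)$* is a string of labels $q_t,\dots,q_{t'}$, read from state $s$ at time $t$. It determines the thresholds at each of its steps. Along a path, let $d_i(u)$ be the distance from $\langle a_i,u\rangle$ to the nearest threshold of step $i$, and put
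$$w_i(u,\sigma)=\frac1{1+d_i(u)^2/\sigma^2}.$$
Along the true path of $x$, define for each interval $I$ of steps
$$\mu_j(I)=\sum_{i\in I}w_i(x,\sigma_j).$$
This is a soft count of the comparisons that are informative at scale $\sigma_j$. It satisfies
$$\mu_j(I)\le\mu_{j-1}(I)\le4\mu_j(I),\qquad \mu_j(I)\le|I|. \tag{3}$$

We also define a random path from $(t,s)$. At step $i$ it emits the label that $u$ would produce with probability $1-w_i(u,\sigma)/2$. Otherwise it emits one of the other $2^B-1$ labels uniformly. (Unused labels are given arbitrary transitions.) The *cost* of a path, relative to $(u,\sigma)$, is minus the logarithm of the probability that the random path begins with it.

**Lemma 2.**

(a) Among the paths from $(t,s)$ of cost at most $A$, at most $e^A$ are maximal. Every path of cost at most $A$ has $\sum_iw_i(u,\sigma)\le2A$.

(b) Suppose a path is produced by $x$, and $u=x+\sigma g$ with $g$ standard Gaussian. Its expected cost is at most $C\sum_iw_i(x,\sigma)$.

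*Proof.* Distinct maximal paths describe disjoint events, each of probability at least $e^{-A}$. Every step costs at least $w_i(u,\sigma)/2$. This proves (a).

For (b), let $Z=\langle a_i,g\rangle$. Since $|d_i(u)-d_i(x)|\le\sigma|Z|$,
$$w_i(u,\sigma)\le2(1+Z^2)\,w_i(x,\sigma).$$
If $u$ and $x$ give the same label, the step costs at most $w_i(u,\sigma)$. If not, a threshold lies between them, so both $d_i(u)$ and $d_i(x)$ are at most $\sigma|Z|$. The step then costs at most $\log(2^{B+1}(1+Z^2))$, and also $1\le(1+Z^2)w_i(x,\sigma)$. Take expectations and sum. ∎

**Lemma 3.** If $C_2$ is large enough, the probability that the decoder succeeds while $\mu_L([1,M])<3RK$ is at most $1/8$.

*Proof.* For such an $x$, Lemma 2(b) shows that the complete output has cost at most $CRK$ relative to $(u_L,\sigma_L)$, with conditional probability at least $1/2$. Given $u_L$, at most $e^{CRK}$ complete outputs have so small a cost.

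By (G), the $\epsilon$-ball about each decoded point has conditional probability at most $(C\epsilon/(\sigma_L\sqrt K))^K$. The probability in question is therefore at most $2e^{CRK}(C\epsilon2^L)^K$. Now use $\epsilon2^L\le2^{-C_2R}$. ∎

For integers $0\le\alpha<\beta\le L$, say that the range $(\alpha,\beta)$ is *held at time $t$* if some interval $I$ starting at $t$ satisfies
$$\mu_\alpha(I)\le24RK,\qquad \#\{i\in I:d_i(x)\le\sigma_\beta\}\ge K .$$

**Lemma 4.** For all $x$ outside a set of probability $1/8$, the following holds. If ranges $\alpha_1<\beta_1\le\alpha_2<\dots\le\alpha_h<\beta_h$ are held at a common time, then
$$(1-4\gamma)\,n\sum_{a=1}^h(\beta_a-\alpha_a)\le S+\lg M+2L+4+CRKh. \tag{4}$$

*Proof.* Choose $\Lambda>1$ so that $2\Pr(|Z|>\Lambda-1)\le\gamma^2$ for a standard normal $Z$. Let $A=CRK$ with $C$ large.

Let $G(t,s,\alpha,\beta)$ be the event that some path from $(t,s)$ has cost at most $A$ relative to $(u_\alpha,\sigma_\alpha)$ and contains $n$ steps with
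$$d_i(u_\alpha)\le\Lambda\sigma_\alpha,\qquad d_i(u_\beta)\le\Lambda\sigma_\beta. \tag{5}$$
This event belongs to $\mathcal F_\beta$, since it makes no reference to the true path.

*These events are unlikely.* Condition on $\mathcal F_\alpha$. By Lemma 2(a), there are at most $e^A$ maximal paths to consider. Each has at most $2A(1+\Lambda^2)$ steps satisfying the first inequality of (5). Choose a path, $n$ of those steps, and one threshold at each. There are at most $2^{CRK}$ choices.

By (G) and nonredundancy, the $n$ chosen numbers $\langle a_i,u_\beta\rangle$ have joint density at most $(v\sigma_\alpha)^{-n}$. They all fall within $\Lambda\sigma_\beta$ of the chosen thresholds with probability at most $(2\Lambda\sigma_\beta/(v\sigma_\alpha))^n$. Hence
$$\Pr\big(G(t,s,\alpha,\beta)\mid\mathcal F_\alpha\big)\le2^{\,C_3RK-n(\beta-\alpha)}.$$
For disjoint ranges these bounds multiply, by successive conditioning.

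Let $\mathcal B$ be the event that, for some $t$, some $s$ and some family of disjoint ranges, all the corresponding events $G$ occur and
$$\sum_a\big(n(\beta_a-\alpha_a)-C_3RK\big)>S+\lg M+2L+4.$$
There are $M$ times, at most $2^S$ states and at most $4^L$ families, so $\Pr(\mathcal B)\le1/16$. Outside a set of $x$ of probability $1/8$, we have $\Pr(\mathcal B\mid x)<1/2$.

*Held ranges make them likely.* Fix such an $x$ and a family held at time $t$. Let $s$ be the true state at that time. Consider one range and its interval $I$.

By Lemma 2(b) and the choice of $A$, the true path on $I$ has cost at most $A$ with conditional probability at least $1-\gamma$. Take $K$ steps of $I$ with $d_i(x)\le\sigma_\beta$. Each violates (5) with probability at most $\gamma^2$, so at least $n$ of them satisfy it with probability at least $1-\gamma$. Thus $\Pr(G\mid x)\ge1-2\gamma$.

By Markov's inequality, with conditional probability at least $1/2$, the ranges whose events occur make up at least a $1-4\gamma$ fraction of the total length. Some outcome has this property and lies outside $\mathcal B$. Applying the definition of $\mathcal B$ to that subfamily gives (4). ∎

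The last lemma is deterministic.

**Lemma 5.** Suppose $\mu_L([1,M])\ge3RK$, and let $b=\lceil\frac12\lg(48R)\rceil$. Then at some time there are at most $\lambda$ disjoint held ranges of total length at least $(1-\gamma)L-b\lambda$.

*Proof.* We build nested intervals in stages. A stage starts with an interval $I$ and a level $j\ge1$ such that $\mu_j(I)\ge3RK$. Initially $I=[1,M]$ and $j=L$.

From the left of $I$, cut consecutive intervals $I_1,\dots,I_R$, each with $\mu_j$-mass in $[2K,3K]$. This is possible because every weight is at most one. Let $e_a$ be the least $e\in\{1,\dots,j\}$ with $\mu_{j-e}(I_a)\ge3RK$, and put $e_a=j$ if there is none. By (3),
$$\mu_{j-e}(I_a)\le12RK\qquad\text{for }0\le e\le e_a. \tag{6}$$

Call $a<R$ *admissible* if $e_{a+1}\ge(1-\gamma)e_a$. All the $e_a$ lie in $[1,D]$. Therefore any $\lfloor\gamma^{-1}\log D\rfloor+1$ consecutive indices include an admissible one, and at least two indices are admissible.

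Choose the admissible $a$ with the shortest interval, so that $|I_a|\le|I|/2$. If $j-e_a\ge1$, start the next stage with $I_a$ and $j-e_a$. Otherwise stop. Every chosen interval has at least $2K$ elements, so there are at most $\lambda$ stages. The chosen values $e_a$ sum to $L$.

Let $t$ belong to the last chosen interval, and hence to all of them. For a given stage, let $J$ run from $t$ to the end of $I_{a+1}$, and put $\alpha=j-\min\{e_a,e_{a+1}\}$. Since $I_{a+1}\subset J\subset I_a\cup I_{a+1}$, the construction and (6) give
$$\mu_j(J)\ge2K,\qquad\mu_\alpha(J)\le24RK,\qquad j-\alpha\ge(1-\gamma)e_a.$$

Put $\beta=j-b$, and discard the stage if $\beta\le\alpha$. Otherwise, a step with $d_i(x)>\sigma_\beta$ satisfies
$$w_i(x,\sigma_j)\le\Big(\frac{\sigma_j^2}{d_i(x)^2}+\frac{\sigma_j^2}{\sigma_\alpha^2}\Big)w_i(x,\sigma_\alpha)\le\frac{w_i(x,\sigma_\alpha)}{24R}.$$
Such steps contribute at most $K$ to $\mu_j(J)$. At least $K$ steps of $J$ therefore have $d_i(x)\le\sigma_\beta$, and $(\alpha,\beta)$ is held at $t$.

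The next stage starts at level $j-e_a\le\alpha$, so the ranges are disjoint. Each stage contributes length at least $(1-\gamma)e_a-b$. Summing proves the lemma. ∎

*Proof of Theorem 2.* The decoder succeeds with probability at least $1/2$. By Lemmas 3 and 4, some $x$ satisfies both $\mu_L([1,M])\ge3RK$ and the conclusion of Lemma 4. Insert the ranges of Lemma 5 into (4).

Since $K\ge1/\gamma$, we have $n\ge(1-2\gamma)K$ and $2L\le2\gamma KL$. Also $\lg M\le2K\lambda$ and $b\le CR$. It follows that
$$S\ge(1-9\gamma)KL-CRK\lambda\ge(1-9\gamma)KD-CK\lambda\log D .$$
Finally, $C\lambda\log D\le\gamma D+C\lambda\log(C\lambda/\gamma)$ and $\lambda\ge2$. This gives (1). ∎

### 4.3 Proof that Gaussian Measurements Are Nonredundant

**Lemma 6.** For $0<\gamma<1/10$ there is $v>0$ with the following property. If $K\ge1/\gamma$ and $M\le2^K$, a Gaussian matrix is $(\gamma,v)$-nonredundant on its first $K$ columns with probability at least $1-2^{-K}$.

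*Proof.* Put $d=K-n\ge\gamma K$. The volume spanned by $n$ normalized rows is the product of their successive distances from the span of the preceding rows. Conditionally on those rows, each distance $Y$ is the length of the projection of a uniform unit vector onto a subspace of dimension at least $d$. Hence
$$\Pr(Y\le y)\le\big(y\sqrt{e/\gamma}\big)^d .$$
This is the lower-tail bound in Lemma 2.2 of S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures Algorithms*, 2003.

Integration gives $\mathbb EY^{-d/2}\le2(e/\gamma)^{d/4}$. By Markov's inequality, the volume is below $v^n$ with probability at most $\big(2(v\sqrt{e/\gamma})^{d/2}\big)^n$. This is at most $4^{-Kn}$ for small $v=v(\gamma)$. There are at most $2^{Kn}$ choices of rows. ∎

Corollary 1 follows from Theorem 1, Theorem 2 and Lemma 6, on letting $K\to\infty$ and then $\gamma\to0$.

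### 4.4 Scope of the Hypotheses

**The controller must know the matrix.** A rule driven only by past outputs, such as one that tracks the saturation rate, cannot achieve the accuracy of Theorem 1.

**Proposition 2.** Let $\Phi$ be Gaussian. Suppose the threshold and transition rules of a $B$-bit converter are chosen independently of $\Phi$. Whatever its memory and decoder, with probability at least $1/2$ its worst-case error on $1$-sparse vectors in the unit ball is at least $2^{-B-1}/M$.

*Proof.* Put $\delta=2^{-B}/M$, and run the converter on a coordinate vector $x$. The thresholds at step $i$ are independent of $Z=\langle a_i,x\rangle$. With $\varphi$ the standard normal density, a threshold $\tau$ lies between $Z$ and $(1-\delta)Z$ with probability at most
$$|\tau|\varphi(\tau)\,\frac{\delta}{1-\delta}\le\frac\delta2 .$$
So with probability at least $1/2$, the signals $x$ and $(1-\delta)x$ produce identical outputs. ∎

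**Some condition on the rows is needed in Theorem 2.** Take $N=K$ and repeat each coordinate row $O(\log(K/\epsilon))$ times in succession. Bisection then recovers the coordinates one after another with $S=O(\log(K/\epsilon))$. The factor $K$ in (1) is thus the price of never measuring the same quantity twice. It does not come from having to store the answer.

**Limitations.** Theorem 1 assumes exact sparsity, noiseless measurements and precisely adjustable gains. Neither theorem covers converters with analog memory. The leading terms of the two memory bounds agree, but their remainders differ. We have not shown that $K\log(eN/K)$ further bits are needed for the support, or that the factor $\log\lambda$ in (1) is necessary.
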